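# SPIN: Singular Value Fine-Tuning Is Universal at Optimal Depth and Optimal Spectral Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Singular value fine-tuning adapts a network by changing the singular values of its weight matrices while the singular vectors stay frozen. Its expressive power has been unclear, because universality results for diagonal parameters rely on negative signs or complex phases, which singular values do not have. We determine this power for networks of width $d$ with random singular vectors. With high probability, $L\ge Cd$ layers exactly realize every $d\times d$ matrix permitted by the sign of the determinant. One layer carries the spectrum of the target, every other singular value is $1\pm O(\sqrt d/L)$, and logarithmically many bits per singular value suffice. We prove that both the depth $d$ and the shift $\sqrt d/L$ are optimal up to universal constants. Consequently, a frozen network of depth $O(\ell d)$ reproduces every target network of depth $\ell$ and the same width with fewer than $d$ outputs, without skip connections. The representation is exact for ReLU networks with tunable biases. For bias-free tanh, GELU and SiLU networks, singular values alone give arbitrarily accurate approximation.

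## 1 Introduction

Large networks are usually adapted to new tasks through a small fraction of their parameters. One of the most economical schemes writes each weight matrix as $U\operatorname{diag}(s)V^\top$ and trains only $s$. It has been used in few-shot segmentation (Sun et al., 2022), diffusion models (Han et al., 2023) and language models (Sun et al., 2025).

A layer tuned in this way can reweight its existing directions, but it cannot rotate them. This restriction has motivated variants that add off-diagonal entries or train some singular vectors (Lingam et al., 2024; Zhang and Pilanci, 2024). It also raises a basic question. Can depth compensate for frozen singular vectors, and if so, how many layers and how extreme a spectrum are needed?

There are two obstacles. The first is positivity. At a flat spectrum, the first-order effect of the singular values is a symmetric deformation, regardless of depth. Rotations are therefore invisible to linearization. The second is stability. A product of order $d$ matrices can be exponentially ill conditioned, so a solution that exists algebraically may be useless at finite precision. With only $O(d^2)$ parameters, one must satisfy $d^2$ equations and also control every intermediate product.

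We overcome both obstacles with a path-following construction, which we call SPIN. Its main ingredient is a uniform simulation property: random frozen frames can imitate, in operator norm, any first-order motion of a network whose eigenvectors are free. SPIN uses this property to move to a configuration at which rotations become first-order directions, and then converges to the target. We also prove matching lower bounds. Together, the results show that realizing all rotations with log singular values bounded by $\eta$ takes depth
$$L\asymp d+\sqrt d/\eta ,$$
with no logarithmic gap.

### 1.1 Related works

**Parameter-efficient fine-tuning.** Zeng and Lee (2024) determined ranks that suffice for low-rank adaptation to represent a target network. Their updates choose their own directions. Lingam et al. (2024) observed that an update $UBV^\top$ is fully expressive when all entries of $B$ are trained. Burkholz (2024) proved universality results for normalization parameters in convolutional networks. To our knowledge, no universality theorem was available for singular values alone.

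**Matrix factorizations.** Ballantine (1968) showed that a real matrix with positive determinant is a product of five positive definite matrices, whose eigenvectors are free. With Fourier frames and complex diagonals, $2d-1$ factors suffice generically (Huhtanen and Perämäki, 2015), and Araujo et al. (2020) applied this to networks. Unitary matrices can be built from $O(d)$ phase masks and Fourier transforms; see Girouard and Quesada (2026) for even $d$, and Álvarez-Vizoso and Barral (2025) for obstructions at minimal depth. In our problem the frames are fixed and the diagonals are nonnegative.

The closest work is Giannou et al. (2023), who asked what tuning only the normalization layers of a random network can express. Their constructions use either width $d^2$ or skip connections, and their gains are unrestricted in sign and size. Appendix A gives a comparison.

**Techniques.** Linearizing along a nontrivial loop is the return method of Coron (2007), and our final iteration follows Graves (1950). The loop is built from the expanders of Kassabov (2007), transferred to the nuclear norm by a Mazur map as in Bader et al. (2007). We use sequential chaining (Rakhlin et al., 2015) and Maurey's random rounding (Pisier, 1981). Lower $\ell_1$ bounds for rank-one measurements appear in Candès et al. (2013), and bounded coefficients in redundant frames are studied by Lyubarskii and Vershynin (2010). Our main new tool is a covering argument for measurements that themselves depend on the tuned parameters (Lemmas 4 and 5).

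### 1.2 Organization and notation

**Organization.** Section 2 formulates the problem and Section 3 describes SPIN. Section 4 states the upper and lower bounds, and Section 5 discusses their scope. The proofs are in Appendices B–E.

**Notation.** The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_*$. Entrywise norms are $|\cdot|_1$ and $|\cdot|_\infty$. For a $d\times d$ matrix $A$, let
$$\operatorname{sym}A=\tfrac12(A+A^\top),\qquad A^\circ=\operatorname{sym}A-\tfrac{\operatorname{tr}A}{d}I .$$
Throughout, $d\ge2$. The letters $c,C$ denote positive universal constants that may change between occurrences.

## 2 Model setting and problem setup

We are given frozen orthogonal matrices $U_i,V_i\in O(d)$ for $1\le i\le L$. The tuned layers are
$$W_i=U_i\operatorname{diag}(s_i)V_i^\top,\qquad s_i\in[0,\infty)^d .$$
A matrix $M$ is *realized* if $M=W_L\cdots W_1$. We call $|\log s_i|_\infty$ the *spectral shift* of layer $i$. It measures the distance from the isometry $U_iV_i^\top$.

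Define $O_0=I$, $O_i=U_iV_i^\top O_{i-1}$ and $Q_i=O_{i-1}^\top V_i$. Then
$$W_i=O_i\,Q_i\operatorname{diag}(s_i)Q_i^\top\,O_{i-1}^\top. \tag{1}$$
Thus $W_L\cdots W_1$ is $O_L$ times a product of positive semidefinite matrices with prescribed eigenvectors. With $\chi=\det O_L\in\{\pm1\}$, every realized matrix satisfies
$$\chi\det M\ge0. \tag{2}$$
We will show that this is the only constraint.

For $\lambda=(\lambda_1,\dots,\lambda_L)\in\mathbb R^{Ld}$, which plays the role of $\log s$, put
$$X_i(\lambda)=Q_i\operatorname{diag}(\lambda_i)Q_i^\top,\qquad G_k(\lambda)=e^{X_k(\lambda)}\cdots e^{X_1(\lambda)},\qquad G_0=I .$$
The core problem is to solve $G_L(\lambda)=M$ for all $M$ in an operator-norm ball around $I$ whose radius does not depend on $d$. Every rotation is a product of boundedly many such matrices.

## 3 SPIN algorithm

SPIN (**S**pectral **P**ath-following in **I**sometric **N**etworks) solves the core problem. It relies on the fact that a bounded number of conjugates of the space of symmetric matrices span all matrices, with bounds that do not depend on $d$.

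**Proposition 1 (Stable spanning).** There are universal constants $m\in\mathbb N$ and $\Gamma\ge1$ with the following property. For every $d$ there are symmetric permutation matrices $\Pi_1,\dots,\Pi_m$ such that, with $\Pi_0=0$, every $T\in\mathbb R^{d\times d}$ can be written as
$$T=\sum_{j=0}^m e^{-\Pi_j}B_je^{\Pi_j},\qquad B_j=B_j^\top,\qquad \|B_j\|\le\Gamma\|T\|. \tag{3}$$

The proof is in Appendix B.

### 3.1 Optimization algorithm

Let $p=3(m+1)$, and suppose that $p$ divides $L$. Split the layers into $p$ consecutive segments of equal length, three for each $j=0,\dots,m$. On the three segments for $j$, set $\bar S_i$ equal to $p\Pi_j$, $0$ and $-p\Pi_j$, in that order. The middle segment is called *plateau* $j$.

The basic update takes symmetric matrices $S_1,\dots,S_L$ and a number $\sigma\ge\max_i\|S_i\|$. With $G_i=G_i(\lambda)$, it replaces $\lambda$ by $\lambda+\xi$, where $\xi$ solves the semidefinite program
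$$\min_{|\xi|_\infty\le7\sigma\sqrt d/L}\ \max_{k\le L}\ \Big\|\sum_{i\le k}G_{i-1}^{-1}\Big(X_i(\xi)-\frac{S_i}{L}\Big)G_{i-1}\Big\|. \tag{4}$$

**Stage 1: Initialization.** Starting from $\lambda=0$, perform $1/h$ updates with $S_i=h\bar S_i$ and $\sigma=hp$.

**Stage 2: Refinement.** Decompose $T=G_L^{-1}M-I$ as in (3). Set $S_i=hpB_j$ on plateau $j$ and $S_i=0$ off the plateaus. Update with $\sigma=4p\Gamma h\|M-G_L\|$, and repeat.

### 3.2 Hyperparameter selection

We fix
$$\delta=\frac1{1008\,p\Gamma},\qquad c_*=\frac{\delta}{641\,p\Gamma},\qquad \varepsilon=c_*e^{-121p},\qquad h=\Big\lceil \frac{2^{14}pd}{\varepsilon}\Big\rceil^{-1}. \tag{5}$$
Here $\delta$ is the allowed distance from the reference loop, $c_*$ is the radius of the target ball, and $\varepsilon$ is the accuracy required in (4). These three are universal constants. The step size $h$ is of order $1/d$.

## 4 Theoretical properties

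### 4.1 Technical conditions

**Assumption 1 (Random right frames).** The pairs $(U_i,V_i)$ are independent across $i$, and each $V_i$ is Haar distributed on $O(d)$.

This covers independent weight matrices with i.i.d. centered Gaussian entries, after giving each pair of singular vectors a common random sign, which does not affect $W_i$. It also covers nonnegative normalization gains applied to Haar orthogonal weights, by taking $U_i=I$. Conditionally on the earlier layers, $Q_i=O_{i-1}^\top V_i$ is Haar. Hence $Q_1,\dots,Q_L$ are i.i.d. Haar.

We call $\lambda$ *admissible* if
$$|\lambda|_\infty\le\eta_0:=8p\sqrt d/L\qquad\text{and}\qquad \|G_k(\lambda)\|,\ \|G_k(\lambda)^{-1}\|\le4\quad\text{for all }k .$$

### 4.2 Upper bound analysis of SPIN

The iterates of SPIN depend on all the frames. We therefore need a guarantee for (4) that is uniform over admissible points.

**Proposition 2 (Uniform simulation).** Suppose that Assumption 1 holds and $L\ge Cd$. With probability at least $1-e^{-cLd}$, the value of (4) is at most $\varepsilon\sigma$, simultaneously for all admissible $\lambda$, all $\sigma\ge0$ and all symmetric $S_i$ with $\|S_i\|\le\sigma$.

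The proof is in Appendix C. It leads to our main result.

**Theorem 1 (Stable universality).** Suppose that Assumption 1 holds and $L\ge Cd$, and let $i_*=\lceil L/2\rceil$. With probability at least $1-e^{-cLd}$, every $M\in\mathbb R^{d\times d}$ satisfying (2) has a realization with the following properties.

1. The entries of $s_{i_*}$ are the singular values of $M$, and $|\log s_i|_\infty\le C\sqrt d/L$ for all $i\ne i_*$.
2. Every product of consecutive layers that avoids layer $i_*$ has all its singular values in $[1/16,16]$.
3. If each tuned singular value is multiplied by an arbitrary factor in $[e^{-\tau},e^\tau]$, where $\tau\le1/(16L)$, then the product changes by at most $CL\tau\|M\|$ in operator norm.

The proof is in Appendix D. The good event does not depend on $M$, so the target may be chosen after seeing the frames. By parts 1 and 3, relative accuracy $\beta\le 1/2$ needs only $O(\log(d/\beta))$ bits for each singular value outside layer $i_*$. The proof also shows that SPIN reaches this accuracy after $O(d\log(1/\beta))$ updates.

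We now turn to nonlinear networks. A *target* of depth $\ell$ is a map
$$x\mapsto M_\ell\,\phi(\cdots\phi(M_1x+b_1)\cdots)+b_\ell ,$$
where $\phi$ acts entrywise, the input and hidden layers have width $d$, and the output has dimension $d_{\rm out}<d$. The *frozen network* has the same form with the weights $W_i$, and it outputs its first $d_{\rm out}$ coordinates.

**Corollary 1 (Networks).** Let the frozen network have depth $\ell L$ with $L\ge Cd$, and let its layers satisfy Assumption 1. With probability at least $1-\ell e^{-cLd}$, the following hold for every compact set of inputs.

1. If $\phi$ is the ReLU, every target is represented exactly by tuning singular values and biases.
2. Suppose that $\phi$ is continuous, $\phi(0)=0$ and $\phi'(0)>0$, and that neither network has biases. Then every target is approximated uniformly, to any accuracy, by tuning singular values only.

### 4.3 Lower bound

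**Theorem 2 (Necessary depth and shift).**

1. Let the singular vectors be arbitrary. If every matrix satisfying (2) is realized, then $L\ge d$. If a frozen ReLU network with tunable singular values and biases represents every scalar-valued target of depth $\ell\ge2$ on the unit ball, then its depth is at least $(\ell-1)(d-1)$.
2. Suppose that Assumption 1 holds and $L\ge d$. With probability at least $1-e^{-Ld}$, there is an orthogonal $M$ satisfying (2) for which every realization obeys
$$\max_i|\log s_i|_\infty\ge c\sqrt d/L. \tag{6}$$
If in addition $U_L$ is Haar and independent of $V_L$, then for each fixed orthogonal $M$, every realization obeys (6) with probability at least $1-2e^{-cd^2}$.

The proof is in Appendix E.

**Remark 1.** For an orthogonal target, layer $i_*$ in Theorem 1 has zero shift. Theorems 1 and 2 therefore match at every depth $L\ge Cd$. The lower bound places no restriction on the intermediate products. Hence the conditioning guarantee in Theorem 1 costs at most a constant factor in the shift.

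## 5 Discussions

For random frames, depth fully compensates for frozen singular vectors, at the order predicted by counting parameters. Positivity and numerical stability do not change that order.

The results have three limitations. They concern random frames, and trained weights need not satisfy Assumption 1. The shift is measured from a flat spectrum, so the original singular values are overwritten. Finally, the constants are very large, and SPIN is meant as a constructive proof. The sharp constants and the behavior of gradient descent remain open.

## References

Álvarez-Vizoso, J. and Barral, D. (2025). Universality of layered programmable decompositions by Fourier absorption. arXiv:2510.19397.

Araujo, A., Negrevergne, B., Chevaleyre, Y. and Atif, J. (2020). Understanding and training deep diagonal circulant neural networks. *ECAI*.

Bader, U., Furman, A., Gelander, T. and Monod, N. (2007). Property (T) and rigidity for actions on Banach spaces. *Acta Math.* 198.

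Ballantine, C. S. (1968). Products of positive definite matrices. III. *J. Algebra* 10.

Burkholz, R. (2024). Batch normalization is sufficient for universal function approximation in CNNs. *ICLR*.

Candès, E., Strohmer, T. and Voroninski, V. (2013). PhaseLift. *Comm. Pure Appl. Math.* 66.

Coron, J.-M. (2007). *Control and Nonlinearity*. AMS.

Giannou, A., Rajput, S. and Papailiopoulos, D. (2023). The expressive power of tuning only the normalization layers. *COLT*.

Girouard, V. and Quesada, N. (2026). Near-optimal decomposition of unitary matrices using phase masks and the discrete Fourier transform. *J. Opt. Soc. Am. B* 43.

Graves, L. M. (1950). Some mapping theorems. *Duke Math. J.* 17.

Han, L. et al. (2023). SVDiff: Compact parameter space for diffusion fine-tuning. *ICCV*.

Huhtanen, M. and Perämäki, A. (2015). Factoring matrices into the product of circulant and diagonal matrices. *J. Fourier Anal. Appl.* 21.

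Kassabov, M. (2007). Symmetric groups and expander graphs. *Invent. Math.* 170.

Lingam, V. et al. (2024). SVFT: Parameter-efficient fine-tuning with singular vectors. *NeurIPS*.

Lyubarskii, Y. and Vershynin, R. (2010). Uncertainty principles and vector quantization. *IEEE Trans. Inform. Theory* 56.

Meckes, E. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.

Rakhlin, A., Sridharan, K. and Tewari, A. (2015). Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Related Fields* 161.

Ricard, É. (2015). Hölder estimates for the noncommutative Mazur maps. *Arch. Math.* 104.

Sun, Q., Cetin, E. and Tang, Y. (2025). Transformer-squared: Self-adaptive LLMs. *ICLR*.

Sun, Y. et al. (2022). Singular value fine-tuning: Few-shot segmentation requires few-parameters fine-tuning. *NeurIPS*.

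Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge.

Zeng, Y. and Lee, K. (2024). The expressive power of low-rank adaptation. *ICLR*.

Zhang, F. and Pilanci, M. (2024). Spectral adapter: Fine-tuning in spectral space. *NeurIPS*.

## A Comparison with Giannou et al. (2023)

Giannou et al. tune a diagonal gain and a bias after each frozen random matrix. Their Theorem 1 replaces a target layer by two layers with hidden width $d^2$. Their Theorem 2 uses about $d/k$ layers of width $dk$, with skip connections feeding $k$ input coordinates into each layer. The gains come from linear systems that are invertible almost surely, which gives no control over their signs or sizes.

For Gaussian weights the two models differ, since a gain rescales a row and a singular value rescales a singular direction. For Haar orthogonal weights, gains are the case $U_i=I$ of our model. There Corollary 1 attains their order of depth at width $d$ without skip connections. All gains are nonnegative, and outside one layer per block they equal $1\pm O(d^{-1/2})$. We borrow their use of biases to keep ReLUs in the linear regime.

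## B Proof of Proposition 1

We use two published results.

* **Kassabov (2007).** There are a universal $\kappa>0$ and generating sets $F_d$ of the symmetric groups, of universally bounded size, whose Kazhdan constants are at least $\kappa$. That is, in every unitary representation without nonzero invariant vectors, each unit vector is moved a distance of at least $\kappa$ by some element of $F_d$.
* **Ricard (2015).** The Mazur map $\mathcal M(Z)=Z(Z^\top Z)^{-1/4}$, with the inverse taken on the range, satisfies $\|\mathcal M(Z)-\mathcal M(Z')\|_{\mathrm F}\le C\|Z-Z'\|_*^{1/2}$ on the nuclear unit ball. The constant does not depend on the dimension.

Every permutation is a product of two permutations whose squares are the identity. Let $\Pi_1,\dots,\Pi_m$ be the matrices of these factors for the elements of $F_d$, padded with copies of $I$ so that $m$ is universal. Put $P_j=e^{\Pi_j}$.

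Under the pairing $\operatorname{tr}(ZT)$, the compact convex set $\{\sum_jP_j^{-1}B_jP_j: B_j=B_j^\top,\ \|B_j\|\le1\}$ has support function
$$\nu(Z)=\sum_{j=0}^m\|\operatorname{sym}(P_jZP_j^{-1})\|_* .$$
It therefore suffices to prove $\|Z\|_*\le\Gamma\nu(Z)$.

Write $Z=Z_s+Z_a$ for the symmetric and antisymmetric parts. The term $j=0$ gives $\|Z_s\|_*\le\nu(Z)$. For $j\ge1$ we have $P_j^2=\cosh(2)I+\sinh(2)\Pi_j$, so
$$2P_j\operatorname{sym}(P_jZP_j^{-1})P_j=\sinh(2)(\Pi_jZ_a-Z_a\Pi_j)+P_j^2Z_s+Z_sP_j^2 .$$
Hence $\|\Pi_jZ_a\Pi_j-Z_a\|_*\le4e^2\nu(Z)/\sinh 2\le9\nu(Z)$. It follows that $\|\pi Z_a\pi^\top-Z_a\|_*\le18\nu(Z)$ for all $\pi\in F_d$.

If $Z_a\neq0$, rescale so that $\|Z_a\|_*=1$. Then $\mathcal M(Z_a)$ is antisymmetric and has unit Frobenius norm. The map $\mathcal M$ commutes with conjugation by permutations. No nonzero antisymmetric matrix, real or complex, is invariant under all permutations, because a transposition reverses the sign of the corresponding entry. The two cited results give $\kappa\le C(18\nu(Z))^{1/2}$. Thus $\|Z_a\|_*\le C\nu(Z)$, as required. ∎

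## C Proof of Proposition 2

Let $q_1,\dots,q_d$ be the columns of $Q$, and define
$$\psi(Q,A)=\sum_{a=1}^d|q_a^\top Aq_a|,\qquad \mathcal Z=\Big\{(Z_i)_{i\le L}:\ \sum_{i=1}^L\|Z_i-Z_{i+1}\|_*\le1\Big\},$$
where $Z_{L+1}=0$. The function $\psi$ is a seminorm in $A$. A sequence $(F_i)$ is *predictable* if $F_i$ is a measurable function of $Q_1,\dots,Q_{i-1}$.

Throughout this appendix $L\ge8pd$, so that $\eta_0\le1$. For $0<\rho\le1$ we write $r=\rho/\sqrt d$.

### C.1 Some technical lemmas

We use concentration on $SO(d)$ (Meckes, 2019, Chapter 5): if $f$ is 1-Lipschitz in Frobenius norm and $Q$ is Haar, then
$$\mathbb E\,e^{t(f(Q)-\mathbb Ef)}\le e^{Ct^2/d}\qquad\text{for all }t\in\mathbb R. \tag{7}$$
The same bound holds on $O(d)$ if $f$ is unchanged by flipping the sign of a column.

**Lemma 1 (Predictable measurements).** Let $(F_i)$ be predictable, symmetric and traceless, with $\|F_i\|_{\mathrm F}\le b$. For $x>0$, each of the following holds with probability at least $1-e^{-x}$:
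$$\sum_i\psi(Q_i,F_i)\ge\frac13\sum_i\|F_i\|_{\mathrm F}-Cb\sqrt{Lx/d},\qquad \sum_i\psi(Q_i,F_i)\le\sqrt2\,bL+Cb\sqrt{Lx/d}.$$

*Proof.* Fix a symmetric traceless $A$, and let $g\sim N(0,I_d)$. The length and direction of $g$ are independent, so $\mathbb E\psi(Q,A)=\mathbb E|g^\top Ag|$. The second moment of $g^\top Ag$ is $2\|A\|_{\mathrm F}^2$, and the fourth is $12\|A\|_{\mathrm F}^4+48\operatorname{tr}A^4\le60\|A\|_{\mathrm F}^4$. Hölder's inequality gives
$$\tfrac13\|A\|_{\mathrm F}\le\mathbb E\psi(Q,A)\le\sqrt2\|A\|_{\mathrm F}.$$
Moreover,
$$|\psi(Q,A)-\psi(Q',A)|\le\sum_a|(q_a-q'_a)^\top A(q_a+q'_a)|\le2\|A\|_{\mathrm F}\|Q-Q'\|_{\mathrm F}.$$
Apply (7) conditionally for each $i$, and then use Chernoff's bound. ∎

**Lemma 2 (Lattice points).** For $n>0$, the number of $z\in\mathbb Z^N$ with $|z|_1\le n$ is at most $e^{3\sqrt{Nn}}$.

*Proof.* For $t>0$, the count is at most $e^{tn}(1+2/(e^t-1))^N\le e^{tn+2N/t}$. Take $t=\sqrt{2N/n}$. ∎

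**Lemma 3 (Paths of bounded variation).** In the metric $\max_i\|Z_i-Z'_i\|_{\mathrm F}$, the set $\mathcal Z$ contains a $2r$-net of log-cardinality at most $C\sqrt L\,d^{3/2}\rho^{-3/2}$.

*Proof.* We first claim that for every $u>0$, the nuclear unit ball is covered by $\exp(Cd^2u^{-3/2})$ Frobenius balls of radius $u/\sqrt d$. Its Gaussian width is at most $2\sqrt d$. Sudakov's inequality (Vershynin, 2018, Chapter 7) therefore gives the bound $\exp(Cd^2u^{-2})$, which suffices for $u\ge1$. For $u<1$, cover each ball of radius $1/\sqrt d$ by $(3/u)^{d^2}$ smaller balls.

Given $Z\in\mathcal Z$, set $t_i=\sum_{k\ge i}\|Z_k-Z_{k+1}\|_*$. By linear interpolation, $Z_i=\zeta(t_i)$ for a curve $\zeta$ on $[0,1]$ that is 1-Lipschitz in nuclear norm and has $\zeta(0)=0$.

Choose $J$ with $r/4<2^{-J}\le r/2$, and round each $t_i$ down to a multiple of $2^{-J}$. This causes an error of at most $r/2$. The rounded sequence is monotone. Lemma 2, applied to its increments, shows that it has at most $e^{6\sqrt{L/r}}$ possible values.

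The value of $\zeta$ at a grid point is a sum of increments over dyadic intervals, with at most one interval of each length $2^{-j}$, $0\le j\le J$. An increment at level $j$ has nuclear norm at most $2^{-j}$. Approximate it within $r2^{-j/6}/20$, using the claim with $u=\rho2^{5j/6}/20$. These errors sum to at most $r/2$. The logarithm of the number of choices is at most
$$\sum_{j\ge0}2^j\cdot Cd^2\rho^{-3/2}2^{-5j/4}\le Cd^2\rho^{-3/2}.$$
Since $L\ge d$, this gives a cover of radius $r$ and the stated size. Moving its centers into $\mathcal Z$ at most doubles the radius. ∎

The next lemma describes the trajectory $G_iH$ by a short code. The code may depend on all the frames, but it is decoded one frame at a time. Random rounding alone would let errors accumulate, so we add rank-one corrections.

**Lemma 4 (Tracking).** Fix $H\in\mathbb R^{d\times d}$ with $\|H\|_{\mathrm F}\le1$. There is a family of sequences $(\hat A_i)_{0\le i\le L}$, with $\hat A_i$ a function of $Q_1,\dots,Q_i$, whose log-cardinality is at most
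$$CLd\big(\sqrt{\eta_0/r}+\eta_0/r\big)$$
and which has the following property. For all frames and every admissible $\lambda$, some member satisfies
$$\|G_i(\lambda)H-\hat A_i\|\le4r\qquad\text{and}\qquad\|\hat A_i\|_{\mathrm F}\le8\qquad\text{for all }i.$$

*Proof.* Let $\mathcal N$ be a $1/4$-net of the unit sphere with $|\mathcal N|\le9^d$. Then $\max_{u,v\in\mathcal N}u^\top Av\ge\|A\|/2$ for every $A$.

A code consists of $z\in\mathbb Z^{Ld}$ and, for each $i$, a list of $n_i$ pairs $(u,v)\in\mathcal N^2$, subject to
$$|z|_1\le8Ld\eta_0/r,\qquad \sum_in_i\le2^{23}L\eta_0/r. \tag{8}$$
It is decoded by $\hat A_0=H$ and
$$\hat A_i=\big(I+rQ_i\operatorname{diag}(z_i)Q_i^\top\big)\hat A_{i-1}+\frac r{128}\sum_{(u,v)\text{ in list }i}uv^\top .$$
Apply Lemma 2 to $z$ and to $(n_i)$, and count $81^d$ choices for each pair. This gives the cardinality bound.

Now fix the frames and an admissible $\lambda$. We construct a random code, and all expectations below refer to this auxiliary randomness. Put $x_{ia}=e^{\lambda_{ia}}-1$, so that $|x_{ia}|\le2\eta_0$. Round each $x_{ia}$ independently and without bias to an adjacent point $rz_{ia}$ of $r\mathbb Z$. Then
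$$\mathbb E|z_{ia}|\le2\eta_0/r,\qquad \operatorname{Var}(rz_{ia})\le r|x_{ia}|\le2r\eta_0 .$$
Hence $\Xi_i=Q_i\operatorname{diag}(rz_i-x_i)Q_i^\top$ has mean zero and satisfies $\mathbb E\Xi_i^2\preceq2r\eta_0I$.

Let $E_i=H-G_i^{-1}\hat A_i$, so that $E_0=0$. We choose the lists to maintain $\|E_i\|\le r$. This gives both conclusions, since $\|G_iE_i\|\le4r$ and $\|\hat A_i\|_{\mathrm F}\le4(1+\sqrt d\,r)\le8$.

Before the corrections at time $i$, the error is $E=E_{i-1}-G_i^{-1}\Xi_i\hat A_{i-1}$. Conditionally on the earlier roundings,
$$\mathbb E\|E\|_{\mathrm F}^2\le\|E_{i-1}\|_{\mathrm F}^2+16\cdot2r\eta_0\cdot64=\|E_{i-1}\|_{\mathrm F}^2+2^{11}r\eta_0 .$$
As long as $\|E\|>r$, we have $\|G_i^{-\top}E\|>r/4$. We then append a pair with $u^\top G_i^{-\top}Ev\ge r/8$. This replaces $E$ by $E-\frac r{128}G_i^{-1}uv^\top$, and lowers $\|E\|_{\mathrm F}^2$ by at least
$$2\cdot\frac r{128}\cdot\frac r8-16\Big(\frac r{128}\Big)^2=2^{-10}r^2 .$$
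So the corrections terminate. Summing over $i$ gives $\mathbb E\sum_in_i\le2^{21}L\eta_0/r$. By Markov's inequality, both bounds in (8) hold with probability at least $1/2$. A suitable code therefore exists. ∎

**Lemma 5 (Predictable cover).** There is a family $\mathcal F_\rho$ of predictable sequences, with $\log|\mathcal F_\rho|\le C\sqrt L\,d^{3/2}\rho^{-3/2}$, that has the following property. For all frames, every admissible $\lambda$ and every $Z\in\mathcal Z$, some $F\in\mathcal F_\rho$ satisfies
$$\max_i\|G_{i-1}Z_iG_{i-1}^{-1}-F_i\|_{\mathrm F}\le80r .$$

*Proof.* Replacing $Z$ by a point of the net in Lemma 3 costs at most $32r$. Fix such a point, and take singular value decompositions $Z_k-Z_{k+1}=\sum_a\omega_{ka}u_{ka}v_{ka}^\top$. Then $\sum_{k,a}\omega_{ka}\le1$.

Let $K$ and $K'$ have the columns $\sqrt{\omega_{ka}}\,u_{ka}$ and $\sqrt{\omega_{ka}}\,v_{ka}$, respectively. Then $Z_i=KD_iK'^\top$, where $D_i$ is diagonal with entries in $\{0,1\}$. Put $H=(KK^\top)^{1/2}$ and $H'=(K'K'^\top)^{1/2}$. Polar decomposition gives
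$$Z_i=HC_iH',\qquad\|H\|_{\mathrm F},\|H'\|_{\mathrm F}\le1,\qquad\|C_i\|\le1 .$$
These matrices depend only on the net point.

Since $G_i(\lambda)^{-\top}=G_i(-\lambda)$, the point $-\lambda$ is also admissible, and
$$G_{i-1}Z_iG_{i-1}^{-1}=\big(G_{i-1}(\lambda)H\big)\,C_i\,\big(G_{i-1}(-\lambda)H'\big)^\top .$$
Track the outer factors by $\hat A$ and $\hat A'$ from Lemma 4, and set $F_i=\hat A_{i-1}C_i\hat A_{i-1}'^\top$. The Frobenius error is at most $4r\cdot4+8\cdot4r=48r$.

Finally, $\eta_0/r=8pd/(L\rho)$. The log-cardinalities in Lemma 4 are thus at most $C\sqrt L\,d^{3/2}\rho^{-3/2}$, as is that in Lemma 3. ∎

**Lemma 6 (Uniform lower bound).** Let $L\ge Cd$. With probability at least $1-e^{-cLd}$, for all admissible $\lambda$ and all $Z\in\mathcal Z$, the matrices $\Omega_i=(G_{i-1}Z_iG_{i-1}^{-1})^\circ$ satisfy
$$3\sqrt d\sum_i\psi(Q_i,\Omega_i)\ge\sum_i\|\Omega_i\|_*-\varepsilon L. \tag{9}$$

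*Proof.* Let $\mathcal P(A)$ be the radial projection of $A^\circ$ onto the Frobenius ball of radius $32/\sqrt d$. This map is 1-Lipschitz. Put $\tilde\Omega_i=\mathcal P(\Omega_i)$. Since $\|\Omega_i\|_*\le2\cdot16\|Z_i\|_*\le32$,
$$\psi(Q_i,\Omega_i)\ge\psi(Q_i,\tilde\Omega_i),\qquad\|\tilde\Omega_i\|_{\mathrm F}\ge\|\Omega_i\|_*/\sqrt d. \tag{10}$$

Let $\rho_0\le 1$ be a constant to be chosen. For $k\ge0$, set
$$\rho_k=2^{-k}\rho_0,\qquad r_k=\rho_k/\sqrt d,\qquad x_k=\rho_0^4\rho_k^{-3/2}Ld .$$
Let $\mathcal G_k$ be the image of $\mathcal F_{\rho_k}$ under $\mathcal P$. If $L\ge C\rho_0^{-8}d$, then $\log(|\mathcal G_k||\mathcal G_{k+1}|)\le x_k/2$ for all $k$.

Apply the lower bound of Lemma 1, with $x=x_0$, to each member of $\mathcal G_0$. For each $k$ and each $(F,F')\in\mathcal G_k\times\mathcal G_{k+1}$, apply the upper bound, with $x=x_k$, to the predictable sequence
$$(F'_i-F_i)\,\mathbf 1\{\|F'_i-F_i\|_{\mathrm F}\le120r_k\}.$$
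All these bounds hold except with probability $2\sum_ke^{-x_k/2}$. This is at most $e^{-x_0/4}$ once $L/d$ exceeds a sufficiently large constant.

On this event, fix $\lambda$ and $Z$. By Lemma 5, choose $F^k\in\mathcal G_k$ within $80r_k$ of $\tilde\Omega$ at every $i$. The indicators for the pairs $(F^k,F^{k+1})$ then all equal one, and $\tilde\Omega=F^0+\sum_k(F^{k+1}-F^k)$. Since $\sqrt{Lx_k/d}=L\rho_0^2\rho_k^{-3/4}$, the triangle inequality yields
$$\sum_i\psi(Q_i,\tilde\Omega_i)\ge\frac13\sum_i\|\tilde\Omega_i\|_{\mathrm F}-\frac{CL}{\sqrt d}\Big(\rho_0+\rho_0^{5/4}+\sum_{k\ge0}\big(\rho_k+\rho_0^2\rho_k^{1/4}\big)\Big).$$
The last term is at most $C\rho_0L/\sqrt d$. Choose $\rho_0$ to be a small multiple of $\varepsilon$, and use (10). ∎

### C.2 Proof of Proposition 2

We work on the event of Lemma 6. By homogeneity we may take $\sigma=1$. For $\theta\in\mathbb R^{Ld}$ with $|\theta|_\infty\le3\sqrt d/L$, let
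$$D_k(\theta)=\sum_{i\le k}G_{i-1}^{-1}\big(S_i^\circ/L-X_i(\theta)^\circ\big)G_{i-1}.$$
Then $\max_k\|D_k(\theta)\|$ is the maximum of $\sum_k\operatorname{tr}(Y_kD_k(\theta))$ over $\sum_k\|Y_k\|_*\le1$.

Substitute $Z_i=\sum_{k\ge i}Y_k$, which ranges over $\mathcal Z$. The objective becomes $\sum_i\operatorname{tr}\big(\Omega_i(S_i/L-X_i(\theta))\big)$. It is affine in each of $\theta$ and $Z$, and both domains are compact and convex. The minimax theorem and (9) give
$$\min_\theta\max_k\|D_k(\theta)\|=\max_{Z\in\mathcal Z}\frac1L\sum_i\Big(\operatorname{tr}(\Omega_iS_i)-3\sqrt d\,\psi(Q_i,\Omega_i)\Big)\le\varepsilon .$$

For a minimizer $\theta$, define $\xi$ by
$$X_i(\xi)=X_i(\theta)^\circ+\frac{\operatorname{tr}S_i}{dL}I .$$
Then $|\xi|_\infty\le(6\sqrt d+1)/L\le7\sqrt d/L$, and the objective of (4) at $\xi$ equals $\max_k\|D_k(\theta)\|$. ∎

## D Proof of Theorem 1

### D.1 Some technical lemmas

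Both lemmas in this subsection are stated on the event of Proposition 2.

**Lemma 7 (One update).** If $\lambda$ is admissible and $\sigma\le\varepsilon/(2^{14}d)$, then the update (4) satisfies, for all $k$,
$$\Big\|G_k^{-1}G_k(\lambda+\xi)-I-\frac1L\sum_{i\le k}G_{i-1}^{-1}S_iG_{i-1}\Big\|\le2\varepsilon\sigma .$$

*Proof.* The matrices $X_i(\lambda)$ and $X_i(\xi)$ commute. Induction on $k$ therefore gives
$$G_k(\lambda+\xi)=G_k\,e^{Y_k}\cdots e^{Y_1},\qquad Y_i=G_{i-1}^{-1}X_i(\xi)G_{i-1}. \tag{11}$$
Here $y=\sum_i\|Y_i\|\le112\sigma\sqrt d\le1$. Expanding the exponentials,
$$\Big\|e^{Y_k}\cdots e^{Y_1}-I-\sum_{i\le k}Y_i\Big\|\le e^y-1-y\le y^2\le\varepsilon\sigma .$$
Proposition 2 bounds the remaining error by $\varepsilon\sigma$. ∎

**Lemma 8 (Convergence of SPIN).** Suppose that $p$ divides $L$ and $\|M-I\|\le c_*$. Then SPIN converges to an admissible $\lambda$ with $G_L(\lambda)=M$. Each update in Stage 2 multiplies $\|M-G_L\|$ by at most $1-h/2$.

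*Proof.* Let $\bar A_k=L^{-1}\sum_{i\le k}\bar S_i$ and $\bar G_k(t)=e^{t\bar A_k}$ for $t\in[0,1]$. Each $\bar A_k$ equals $a\Pi_j$ for some $j$ and some $a\in[0,1]$. The matrix $\bar S_i$ commutes with $\bar G_{i-1}(t)$. Moreover, $\bar G_L(t)=I$, and $\bar G_{i-1}(1)=e^{\Pi_j}$ for $i$ in plateau $j$.

Suppose that $\|G-\bar G\|\le1/10$ for one of these matrices $\bar G$. The singular values of $\bar G$ lie in $[1/e,e]$, so for every $S$,
$$\|G\|\le3,\qquad\|G^{-1}\|\le4,\qquad\|G^{-1}SG-\bar G^{-1}S\bar G\|\le40\|G-\bar G\|\,\|S\|. \tag{12}$$

*Stage 1.* Let $a_n=\max_k\|G_k-\bar G_k(nh)\|$ after $n$ updates, so that $a_0=0$. Throughout this stage $|\lambda|_\infty\le7p\sqrt d/L$. As long as $a_n\le c_*$, the iterate is admissible. By Lemma 7 and (12), the next iterate has partial products
$$G_k(I+h\bar A_k+E_k),\qquad\|E_k\|\le40hp\,a_n+2\varepsilon hp .$$
Also $\|e^{h\bar A_k}-I-h\bar A_k\|\le h^2\le\varepsilon hp$. Hence
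$$a_{n+1}\le(1+121ph)a_n+9\varepsilon ph .$$
By induction, $a_n\le\varepsilon e^{121p}=c_*$ for all $n\le1/h$. Stage 1 thus ends with $\max_k\|G_k-\bar G_k(1)\|\le c_*$ and $\|M-G_L\|\le2c_*$.

*Stage 2.* We show by induction that the iterates satisfy
$$\max_k\|G_k-\bar G_k(1)\|\le\delta,\qquad|\lambda|_\infty\le\eta_0,\qquad\Delta:=\|M-G_L\|\le2c_*. \tag{13}$$
Under (13), the iterate is admissible and $\|T\|\le4\Delta$. Thus $\max_i\|S_i\|\le\sigma=4p\Gamma h\Delta\le hp$, and Lemma 7 applies.

By (3), $L^{-1}\sum_i\bar G_{i-1}(1)^{-1}S_i\bar G_{i-1}(1)=hT$. Lemma 7 and (12) then show that the new endpoint is $G_L+h(M-G_L)$, up to an error of norm at most
$$3(40\delta+2\varepsilon)\sigma\le504\,p\Gamma\delta\,h\Delta=h\Delta/2 .$$
So $\Delta$ contracts by the factor $1-h/2$. The values of $\sigma$ used so far in Stage 2 therefore sum to at most $16p\Gamma c_*$.

One update moves each $G_k$ by at most $3(12+2\varepsilon)\sigma\le40\sigma$, and it moves $\lambda$ by at most $7\sigma\sqrt d/L$. The next iterate thus satisfies
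$$\max_k\|G_k-\bar G_k(1)\|\le c_*+640p\Gamma c_*\le\delta,\qquad|\lambda|_\infty\le(7p+112p\Gamma c_*)\frac{\sqrt d}{L}\le\eta_0 .$$
This closes the induction. The steps are summable, so the iterates converge. The limit satisfies (13) with $\Delta=0$. ∎

### D.2 Proof of Theorem 1

Let $n=\lceil\pi/c_*\rceil$. On each side of layer $i_*$, choose $n$ disjoint blocks of $L'$ consecutive layers, where $L'\ge L/(4n)$ is a multiple of $p$. This is possible when $C$ is large. Set $\lambda_i=0$ on the unused layers. By a union bound, the event of Proposition 2 holds for all $2n$ blocks with probability at least $1-e^{-cLd}$.

Every $R\in SO(d)$ equals $e^A$ for an antisymmetric $A$ with $\|A\|\le\pi$, and $\|e^{A/n}-I\|\le c_*$. By Lemma 8, each block can produce $e^{A/n}$. Hence either side can produce any $R\in SO(d)$ with shift at most $8p\sqrt d/L'\le C\sqrt d/L$.

Now let $M$ satisfy (2), and take a singular value decomposition $O_L^\top M=A_1\Sigma A_2^\top$. If $M$ is invertible, then $\det A_1=\det A_2$. Otherwise we arrange this by flipping a column of $A_1$ that corresponds to a zero singular value. By flipping the first columns of both matrices if necessary, we make both determinants equal to $\det Q_{i_*}$. Then
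$$O_L^\top M=(A_1Q_{i_*}^\top)\,(Q_{i_*}\Sigma Q_{i_*}^\top)\,(Q_{i_*}A_2^\top),$$
and the outer factors lie in $SO(d)$. Together with (1), this proves part 1.

On either side, each initial product is an admissible partial product of one block times a rotation. Its singular values therefore lie in $[1/4,4]$. Up to orthogonal factors, a product of consecutive layers is a quotient of two such matrices. This proves part 2.

For part 3, identity (11) shows that the rotation on each side changes by at most $e^{16L\tau}-1\le32L\tau$. The middle factor changes by at most $2\tau\|M\|$. Multiplying the three factors gives the claim. ∎

### D.3 Proof of Corollary 1

Apply Theorem 1 to the $\ell$ consecutive groups of $L$ layers. We first arrange condition (2) for each group.

Process the hidden layers of the target in order. If $M_j$ violates (2), swap two rows of $(M_j,b_j)$ and the corresponding columns of $M_{j+1}$. This changes the sign of $\det M_j$ and preserves the function. Pad $M_\ell$ with zero rows, which makes it singular. Each group can now realize its matrix $M_j$.

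For part 1, let $z$ be the input to a group, and renumber its layers $1,\dots,L$. Choose $t$ so that $W_i\cdots W_1z+t\mathbf 1$ is entrywise positive for all $i<L$ and all $z$ in the compact range of inputs. Use the bias $t\mathbf 1$ in layer 1, the bias $t(\mathbf 1-W_i\mathbf 1)$ for $1<i<L$, and the bias $b_j-tW_L\mathbf 1$ in layer $L$. The inner ReLUs act as the identity, and the last preactivation is $M_jz+b_j$.

For part 2, let $a=\phi'(0)$. In each group, multiply $s_1$ by $t$, multiply $s_i$ by $1/a$ for $1<i<L$, and multiply $s_L$ by $1/(at)$. As $t\downarrow0$, we have $\phi(ty)/(at)\to y$ uniformly on bounded sets. The last preactivation therefore converges to $M_jz$ uniformly on compact sets. By continuity of $\phi$, the composed network converges uniformly to the target. ∎

## E Proof of Theorem 2

### E.1 Depth

The product is a polynomial in $Ld$ variables. Its image is a null set unless $Ld\ge d^2$. This proves the first claim.

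For the second claim, choose distinct unit vectors $a_{ju}$, for $j<\ell$ and $u\le d$, such that each matrix $A_j$ with rows $a_{ju}^\top$ is invertible. Define a target by $M_1=-A_1$, $b_1=\frac12\mathbf 1$ and
$$M_j=A_jA_{j-1}^{-1},\qquad b_j=\tfrac12(\mathbf 1-M_j\mathbf 1)\qquad(1<j<\ell).$$
Choose output weights $w$ such that no entry of any $w^\top A_{\ell-1}A_j^{-1}$ vanishes.

Where all neurons are active, layer $j$ outputs $\frac12\mathbf 1-A_jx$. For small $t>0$, neuron $(j,u)$ is the only inactive neuron near $x_{ju}=(\frac12+t)a_{ju}$. The gradient there differs from the gradient at $0$ by a nonzero multiple of $a_{ju}$. With the test points held fixed, this remains true under small perturbations of the unit vectors. The lines spanned by the gradient differences thus fill an open subset of a manifold of dimension $(\ell-1)d(d-1)$.

Suppose that a frozen network of depth $N$ equals such a target. Near each test point, one of its activation patterns occurs on a set of positive measure. The gradient is then a polynomial in the $Nd$ singular values, determined by that pattern and independent of the biases. Finitely many smooth maps on open subsets of $\mathbb R^{Nd}$ must therefore cover the open set above. Hence $Nd\ge(\ell-1)d(d-1)$. ∎

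### E.2 Spectral shift

Let $k=\lfloor d/2\rfloor$, and let $E$ consist of the first $k$ columns of $I$. Fix an orthogonal $R$ with
$$\|E^\top RE\|_{\mathrm F}^2\le3k/4. \tag{14}$$
Let $\eta=c_0\sqrt d/L$ for a small constant $c_0$. We show that, with probability at least $1-e^{-Ld}$, no $\lambda\in[-\eta,\eta]^{Ld}$ satisfies $G_L(\lambda)=R$.

Put $N=I+REE^\top R^\top$, whose eigenvalues lie in $[1,2]$, and define
$$\Phi(G)=\log\det(E^\top G^\top NGE)-\frac{2k}d\log\det G .$$
If $G_L(\lambda)=R$, then $\Phi(G_L(\lambda))=k\log2$. By (14) and the AM–GM inequality, $\Phi(I)\le k\log(7/4)$.

*Reduction to vertices.* By the Cauchy–Binet formula, $e^{\Phi(G_L)/2}$ is the Euclidean norm of the vector of $k\times k$ minors of $N^{1/2}G_LE$, divided by $(\det G_L)^{k/d}$.

Vary one coordinate $t$ of $\lambda$. Then $G_L$ is a fixed matrix plus $e^t$ times a rank-one matrix, so each minor is affine in $e^t$. Also $\det G_L$ is proportional to $e^t$. Hence, for some vectors $a$ and $b$,
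$$e^{\Phi(G_L)/2}=\big\|a\,e^{(1-k/d)t}+b\,e^{-kt/d}\big\|_2 .$$
Every linear functional of this vector is convex, monotone or nonpositive in $t$, depending on the signs of its two coefficients. The norm is therefore maximized at an endpoint of $[-\eta,\eta]$. Applying this to each coordinate in turn shows that $\Phi(G_L(\lambda))$ attains its maximum over the cube at a vertex.

*A fixed vertex.* Let $X=X_i(\lambda)$, and define
$$Y_t=N^{1/2}e^{tX}G_{i-1}E,\qquad f(t)=\log\det(Y_t^\top Y_t),\qquad \tilde X=N^{1/2}XN^{-1/2}.$$
Let $P_t$ be the orthogonal projector onto the range of $Y_t$. Then
$$f'(t)=2\operatorname{tr}(\tilde XP_t),\qquad P_t'=(I-P_t)\tilde XP_t+P_t\tilde X^\top(I-P_t).$$
Thus $|f''|\le4\|\tilde X\|_{\mathrm F}^2\le8d\eta^2$.

The matrix $F_i=(N^{-1/2}P_0N^{1/2})^\circ$ is predictable, and $\|F_i\|_{\mathrm F}\le\sqrt{2k}\le\sqrt d$. Since $\operatorname{tr}P_0=k$, Taylor's formula gives
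$$\Phi(G_i)-\Phi(G_{i-1})\le2\operatorname{tr}(XF_i)+4d\eta^2\le2\eta\,\psi(Q_i,F_i)+4d\eta^2 .$$
By Lemma 1 with $x=2Ld$, we have $\sum_i\psi(Q_i,F_i)\le CL\sqrt d$ except with probability $e^{-2Ld}$.

*Conclusion.* Take a union bound over the $2^{Ld}$ vertices. With probability at least $1-e^{-Ld}$, every $\lambda$ in the cube satisfies
$$\Phi(G_L(\lambda))-\Phi(I)\le C\eta L\sqrt d+4Ld\eta^2\le(Cc_0+4c_0^2)d .$$
For small $c_0$ this is less than $k\log(8/7)$. Hence $G_L(\lambda)\ne R$.

For the first assertion of part 2, choose a signed permutation matrix $R\in SO(d)$ with $E^\top RE=0$, and take $M=O_LR$.

For the second assertion, $R=O_L^\top M=Q_LU_L^\top M$ is Haar and independent of $Q_1,\dots,Q_L$. The function $R\mapsto\|E^\top RE\|_{\mathrm F}$ is 1-Lipschitz, is unchanged by flipping column signs, and has mean at most $\sqrt{k/2}$. By (7), condition (14) fails with probability at most $e^{-cd^2}$. Conditioning on $R$ finishes the proof. ∎
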